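# Ranking Scoring Functions and Maximum Likelihood Estimation: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conitzer, Rognlie, and Xia showed that a neutral preference function is a maximum likelihood estimator (MLE) exactly when it is a simple ranking scoring function (SRSF). We prove this from one identity, with no lemmas. As in their proof, the probabilities in the noise model must be positive. We show that the equivalence is false without this assumption, and that it becomes true again if scores may equal $-\infty$. We also give a direct proof of their second main result: with three or more alternatives, Single Transferable Vote (STV) is not an SRSF, even on profiles without ties. That proof is a five-row table followed by a linear contradiction.

## 1 Introduction

Suppose that several voters each rank the same alternatives, and that we must combine their rankings. If there is a correct ranking and the votes are independent noisy observations of it, we can return the rankings under which the observed votes are most probable. This approach goes back to Condorcet [1], and Young [9] identified the estimator for Condorcet's noise model as Kemeny's rule. Conitzer and Sandholm [3] asked which other familiar rules arise from a noise model.

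Conitzer, Rognlie, and Xia [2] answered this question for all neutral rules. The estimators are the rules in which each vote awards points to each ranking and the highest total wins. Their proof starts with two symmetrization lemmas, one for noise models and one for scores. It then exponentiates the symmetrized scores and shows that all correct rankings have the same normalizing constant. Pivato [7, 8] later studied scoring rules, their statistical interpretation, and their neutrality for abstract sets of votes and outcomes. Lahaie and Shah [5] studied neutrality in the related class of mean proximity rules using group representations.[^1]

In this paper, we construct a single probability distribution over the *errors* that a voter can make. Normalization and symmetry then need no argument, and only one likelihood remains to be computed. The ingredients are not new. Summing scores over relabelings and exponentiating them both come from [2], and describing a vote as the correct ranking composed with a random permutation is standard in statistics [4, 6]. Our contribution to this theorem is to combine them so that the intermediate steps disappear. We also determine what happens when some probabilities are zero.

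Finally, we turn to the result of [2] with the longest proof, that STV on three or more alternatives is not an SRSF. Here we give a different argument, which needs no tiebreaking rule, fractional profiles, or continuous extensions. None of our proofs relies on an earlier result.

[^1]: Numbered statements from [2] refer to the workshop version, and our step-by-step comparisons are with that text. For its IJCAI version and for [5, 7, 8], we rely on their abstracts and on recollection.

## 2 Definitions

Let $A=\{1,\dots,m\}$ be the set of alternatives and $L(A)$ the set of strict rankings of $A$. We identify a ranking $r$ with the permutation that sends $i$ to the alternative in position $i$. Thus $L(A)$ is a group, and relabeling the alternatives by a permutation $\pi$ turns $r$ into $\pi r$.

A *profile* $V$ is a finite multiset of rankings, called *votes*. Addition of profiles is multiset union. A *preference function (PF)* $f$ assigns to each profile a nonempty set of rankings. It is *neutral* if $f(\pi V)=\pi f(V)$ for all $\pi$ and $V$, where $\pi$ acts on each member.

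**Definition 1** *A* noise model $P$ *gives a probability distribution $P(\cdot\mid r)$ on $L(A)$ for each $r\in L(A)$. It is* positive *if $P(v\mid r)>0$ for all $v,r$. The* MLE *for $P$ is the PF*
$$f(V)=\arg\max_r\prod_{v\in V}P(v\mid r).$$

**Definition 2** *For a function $s$ on $L(A)\times L(A)$, write $s(V,r)=\sum_{v\in V}s(v,r)$. We say that $s$* scores *$f$ if $f(V)=\arg\max_r s(V,r)$ for every $V$. A PF is an* SRSF *if some real-valued $s$ scores it.*

Positivity is not stated in [2], but the proof there uses the logarithms of the probabilities as real scores. Section 4 shows that the assumption cannot be removed.

## 3 Equivalence of neutral MLEs and SRSFs

The following is Theorem 1 of [2]. It concerns all profiles and the entire set of winning rankings, including ties. Only $f$ is assumed to be neutral; the given score function or noise model need not be.

**Theorem 1** *A neutral PF is an SRSF if and only if it is the MLE for some positive noise model.*

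**Proof:** If $f$ is the MLE for a positive $P$, then $s(v,r)=\log P(v\mid r)$ scores $f$.

Conversely, suppose that $s$ scores $f$. Define a distribution on permutations by
$$p(x)=c\,\exp\sum_{q\in L(A)}s(qx,q),$$
where $c>0$ makes the total equal to $1$. When the correct ranking is $r$, let each voter draw $x$ from $p$ and cast the vote $rx$. This is a positive noise model, with $P(v\mid r)=p(r^{-1}v)$. Substituting $q=\pi r$ gives
$$\log\prod_{v\in V}P(v\mid r)=|V|\log c+\sum_{\pi}s(\pi V,\pi r).\tag{1}$$
A ranking $r$ maximizes the term indexed by $\pi$ exactly when $\pi r\in f(\pi V)$, which by neutrality means $r\in f(V)$. So every term has the same nonempty set of maximizers $f(V)$, and this is therefore the set of maximizers of the sum. ∎

Up to the base of the exponential, this is the noise model reached in [2]. The following parts of that proof are no longer needed:

- **Symmetrizing the noise model** (Lemma 1 of [2]). Taking logarithms does not require it. Avoiding it also closes a gap, because the proof of that lemma exchanges a sum over permutations with a product over votes, which is not valid in general.
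- **Establishing a neutral score function** (Lemma 2 of [2]). The sum over relabelings survives in (1), but we never check or use the neutrality of a score function.
- **Comparing normalizing constants.** There is only one distribution to normalize.

The statements of both lemmas follow from the construction, since $r^{-1}v$ is unchanged when $v$ and $r$ are relabeled together. (For models with zeros, use Proposition 2 below.)

One might hope to omit the sum over $q$ as well, and simply rescale, shift, and exponentiate the given scores. This can fail. Take three alternatives $a,b,c$, and let a vote give $r$ two, one, or zero points according to whether its top choice is first, second, or third in $r$. This scores the plurality PF. When $r$ puts $a$ above $b$, add one point if the top choice is $a$ and subtract one if it is $b$. Every plurality ranking maximizes the total of these extra points, so the new function $s$ still scores plurality.

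Now suppose that $P(v\mid r)=u(v)\,y^{s(v,r)}$ is a noise model, with $u>0$ and $y>1$. Let $u_z$ be the sum of $u(v)$ over votes with top choice $z$. Equating the total probabilities for $r=abc$ and $r=acb$ gives $u_b=y\,u_c$. Equating them for $r=bca$ and $r=cba$ gives $u_b=u_c$, a contradiction.

## 4 Noise models with zero probabilities

We first show that Theorem 1 covers every case in which the equivalence is true. Call a PF *trivial* if it always returns all of $L(A)$. The trivial PF is the MLE for the uniform noise model, which is positive.

**Proposition 1** *Suppose that a neutral PF $f$ is the MLE for a noise model that is not positive. If $f$ is an SRSF, then $f$ is trivial.*

**Proof:** Let $U$ contain each ranking once. Every relabeling fixes $U$, so neutrality gives $f(U)=L(A)$. Thus all rankings have the same likelihood at $U$. Some ranking has likelihood zero there, so they all do. They then all have likelihood zero at $U+V$, and hence $f(U+V)=L(A)$ for every $V$. If a real-valued $s$ scores $f$, it follows that $s(V,r)=s(U+V,r)-s(U,r)$ does not depend on $r$. ∎

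For example, let $m\ge2$ and $P(r\mid r)=1$ for all $r$. The MLE is neutral and returns $\{v\}$ on the single vote $v$, so it is not an SRSF. Hence the equivalence is false if zero probabilities are allowed while scores must be real. If both notions are relaxed together, the same construction proves it.

**Proposition 2** *A neutral PF is the MLE for some noise model, not necessarily positive, if and only if it is scored by a function with values in $\mathbb R\cup\{-\infty\}$.*

**Proof:** Given a noise model, take logarithms, with $\log 0=-\infty$. Given $s$, put $h(x)=\exp\sum_q s(qx,q)\ge0$. As in (1),
$$\prod_{v\in V}h(r^{-1}v)=\prod_\pi \exp s(\pi V,\pi r),$$
and each factor on the right has $f(V)$ as its set of maximizers. If some factor vanishes for all $r$, then $f(V)=L(A)$ and the product is constant. Otherwise every factor has a positive maximum. In both cases, the product is maximized exactly on $f(V)$.

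If $h$ is not identically zero, normalize it to a distribution $p$ and take $P(v\mid r)=p(r^{-1}v)$. If $h$ is identically zero, then $f$ is trivial and the uniform model works. ∎

## 5 Single Transferable Vote (STV)

STV builds a ranking from the bottom up. In each round, every vote counts for its highest remaining alternative. The alternative with the smallest count is eliminated and takes the lowest free position. A profile is *non-tied* if that alternative is unique in every round.

The following is Theorem 3 of [2]. The proof there shows that an SRSF agreeing with STV would have to equal its minimal continuous extension, identifies that extension with parallel-universes tiebreaking, and shows that the latter violates consistency. We keep the idea of approaching a tie from different sides, but compare the scores directly.

**Theorem 2** *For $m\ge3$, no real-valued $s$ has the STV ranking as the unique maximizer of $s(V,\cdot)$ on every non-tied profile $V$.*

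**Proof:** Suppose that $s$ does. First let $m=3$, with alternatives $a,b,c$, and write $abc$ for $a\succ b\succ c$. Let $X$ be the single vote $bca$, and let $Y=acb+bca+cba$. For every integer $n\ge2$, STV runs as follows.

| Row | Profile | Counts of $a,b,c$ | Counts in round two | Result |
|---|---|---|---|---|
| 1 | $X+2(cba)$ | $0,\ 1,\ 2$ | $b:1,\ \ c:2$ | $cba$ |
| 2 | $3X+2(cba)$ | $0,\ 3,\ 2$ | $b:3,\ \ c:2$ | $bca$ |
| 3 | $nX+acb$ | $1,\ n,\ 0$ | $a:1,\ \ b:n$ | $bac$ |
| 4 | $nY+acb+2(bca)$ | $n+1,\ n+2,\ n$ | $a:n+1,\ \ b:2n+2$ | $bac$ |
| 5 | $n(X+Y)+cba$ | $n,\ 2n,\ n+1$ | $b:2n,\ \ c:2n+1$ | $cba$ |

Rows 1 and 2 show that adding $2X$ makes $bca$ overtake $cba$, so $s(X,bca)>s(X,cba)$. In rows 3–5, divide the scores by $n$ and let $n\to\infty$. The listed results then maximize $s(X,\cdot)$, $s(Y,\cdot)$, and $s(X+Y,\cdot)$, respectively. Rows 3 and 4 therefore give
$$s(X,bac)\ge s(X,bca)>s(X,cba),\qquad s(Y,bac)\ge s(Y,cba).$$
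Adding these gives $s(X+Y,bac)>s(X+Y,cba)$, which contradicts row 5.

For $m>3$, append $d_{m-3}\succ\dots\succ d_1$ to every ranking above, and add the following fixed profile $Z$ to every row. For each of the six extended orders $\sigma$ of $a,b,c$, the profile $Z$ contains $3m$ copies of $\sigma$ and, for each $j$, $j$ copies of $\sigma$ with $d_j$ moved to the top.

Then $d_j$ has count $6j$, while $a,b,c$ each have count at least $6m$. The votes of an eliminated $d_j$ transfer only to $a,b,c$, so $d_1,\dots,d_{m-3}$ are eliminated first, in that order. Since $Z$ is symmetric in $a,b,c$, the remaining rounds follow the table, with equal amounts added to the counts in each round. The extra score $s(Z,r)$ cancels between rows 1 and 2 and vanishes in the limits, so the same contradiction results. ∎

Some use of arbitrarily large profiles is unavoidable here. By Theorem 2 and Proposition 3 of [2], STV agrees with an SRSF on the non-tied profiles of any bounded size.

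## 6 Conclusions

For neutral PFs, the equivalence between SRSFs and MLEs for positive noise models follows from identity (1). The same identity handles arbitrary noise models if scores may be $-\infty$. This is the shortest proof we know, and it works by removing steps from the construction of [2], whose averaging idea it retains. For STV with at least three alternatives, five explicit rows replace the analysis of tiebreaking, continuity, and consistency. We have not addressed the two conjectures of [2] on axiomatic characterizations.

## References

[1] Marquis de Condorcet. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix.* Imprimerie Royale, Paris, 1785.

[2] Vincent Conitzer, Matthew Rognlie, and Lirong Xia. Preference functions that score rankings and maximum likelihood estimation. In *International Workshop on Computational Social Choice (COMSOC)*, 2008. A later version appeared in *IJCAI*, 2009.

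[3] Vincent Conitzer and Tuomas Sandholm. Common voting rules as maximum likelihood estimators. In *Conference on Uncertainty in Artificial Intelligence (UAI)*, pages 145–152, 2005. arXiv:1207.1368.

[4] Michael Fligner and Joseph Verducci. Distance based ranking models. *Journal of the Royal Statistical Society B*, 48:359–369, 1986.

[5] Sébastien Lahaie and Nisarg Shah. Neutrality and geometry of mean voting. In *ACM Conference on Economics and Computation (EC)*, 2014.

[6] Colin L. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.

[7] Marcus Pivato. Voting rules as statistical estimators. MPRA Paper 30292, 2011. Journal version in *Social Choice and Welfare*, 40, 2013.

[8] Marcus Pivato. Variable-population voting rules. MPRA Paper 31896, 2011. Journal version in *Journal of Mathematical Economics*, 49, 2013.

[9] H. Peyton Young. Optimal voting rules. *Journal of Economic Perspectives*, 9(1):51–64, 1995.
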